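# Last-Iterate Rates for the Distributed Subgradient Method with Delayed Information of Feasibility, Sharp on Rapidly Mixing Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies the protocols of Masubuchi et al., in which $N$ agents switch between subgradients of private objectives and private constraints according to a feasibility bit that is $m$ steps old. For solvable, strictly feasible, convex Lipschitz problems, the known guarantee is optimality along a subsequence. We prove convergence of the whole sequence under the same assumptions, and we bound the error of each agent's current state. If the feasible set in $\mathbf R^n$ is bounded, horizon-free step sizes give the normalized error $O(\kappa\sqrt{N\tau\min\{n,\log T\}/T})$ at every large time $T$. Here $1/\kappa$ is the normalized Slater margin and $\tau$ is $m$ plus the mixing time. For the protocol with delayed subgradients, $n\ge7$ and $\kappa\ge128$, no nonincreasing, vanishing, nonsummable step sizes improve this worst-case bound by more than a factor $O(\tau/(m+1))$. If a large horizon $T$ is known and the agents start at a common point, slightly tightened constraints give exactly feasible final states with a dimension-free error $O(1/\sqrt T)$.**

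## I. INTRODUCTION

When the subsystems of a network keep their operating limits private, none of them can tell alone whether a decision is admissible for all. Early distributed subgradient methods [2]–[4] treated constraints by projection or assumed that the constraint functions are shared. Masubuchi et al. [1] gave a distributed version of Polyak's switching method [5] that needs neither. The agents circulate feasibility bits, learn whether all constraints held $m$ steps earlier, and accordingly take an objective step or a constraint step. Theorem 1 of [1] proves consensus and optimality of the objective value along a subsequence. It gives no rate and does not control the objective or the constraints at other times.

Private constraints were later handled by other algorithms, such as approximate projection [6] and exact penalties [7]. For switching methods, rates are known for the best or the average of the nearly feasible iterates [8]. Last iterates are well understood when there are no functional constraints. Shamir and Zhang [9] proved the rate $\log T/\sqrt T$, and a known horizon removes the logarithm [10], [11]. Without a horizon, the best dimension-free rate is $\sqrt{\log T/T}$ [12]. Beretta et al. [13] obtained the sharp rate $\sqrt{\min\{n,\log T\}/T}$ for constant steps; see [13, Sec. 2] for a horizon-free upper bound. Over networks, last-iterate rates are known for projection onto a common set [14] and for primal-dual methods [15]. We know of no such rate for the switching method on general nonsmooth convex problems, even with one agent.

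In this paper we obtain last-iterate rates for the unchanged protocols of [1]. The difficulty is that constraint steps ignore the objective, so the iterates do not follow the subgradients of a single convex function. For bounded feasible sets, our upper and lower bounds agree in the time, the dimension, the number of agents, the delay and the Slater margin when the mixing time is $O(m+1)$. The lower bound concerns delayed subgradients and monotone steps, with $n\ge7$ and $\kappa\ge128$.

Several tools are borrowed. From [13] come the use of last visits to level sets to produce obtuse vectors, and the construction of staged examples from a Gram matrix. Shrinking windows and linearly decreasing steps come from [10], [11], and the balancing of two examples follows [12], [13]. We add a shifted obtuseness inequality that survives constraint steps, a planar orbit that is valid for every delay, and examples that force the factors $\kappa$ and $\sqrt N$.

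Section II states the problem. Section III bounds the last iterates, and Section IV obtains exact feasibility for a known horizon. Section V constructs worst-case examples, and Section VI lists what remains open.

### *Notation*

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The symbol $\|\cdot\|_\infty$ denotes the maximum norm and its induced matrix norm, and $\Pi=\mathbf 1\mathbf 1^\top/N$. The letter $C$ denotes positive absolute constants.

## II. PROBLEM FORMULATION

Agent $i\in\{1,\dots,N\}$ knows only $f^i,g^i:\mathbf R^n\to\mathbf R$. With $f=\frac1N\sum_if^i$ and $g=\max_ig^i$, the problem is
$$\text{PA:}\quad \min f(x)\quad\text{subject to}\quad g(x)\le0 .$$

*Assumption 1:* All $f^i,g^i$ are convex and $c$-Lipschitz.

*Assumption 2:* The set $X_*$ of optimal solutions is nonempty. The optimal value is denoted by $f_*$.

*Assumption 3:* There are $x_s$ and $\mu>0$ with $g(x_s)\le-\mu$.

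Put $\Lambda=(f(x_s)-f_*)/\mu$. If $g(x)>0$, then $(\mu x+g(x)x_s)/(\mu+g(x))$ is feasible. Convexity therefore gives, for all $x$,
$$f(x)-f_*\ge-\Lambda\max\{g(x),0\}.\tag{1}$$

*Assumption 4:* The communication digraph is strongly connected, and the integer $m$ is at least its diameter. The matrix $W=(w^{ij})$ is doubly stochastic, with positive entries exactly on the diagonal and the edges.

Let $\rho_t=\|W^t-\Pi\|_\infty$. The mixing time is $t_W=\min\{t\ge1:\rho_t\le1/2\}$, and we put $\tau=m+t_W$. Since $\rho_t\le2$ and $\rho_{t+t'}\le\rho_t\rho_{t'}$,
$$\rho_t\le2\cdot2^{-\lfloor t/\tau\rfloor}\le4\cdot2^{-(t+1)/\tau}.\tag{2}$$

*Assumption 5:* The step sizes $b_k$ are nonnegative and nonincreasing, with $b_0>0$.

All five assumptions hold in the setting of [1].

## III. LAST ITERATES OF THE DISTRIBUTED OPTIMIZATION PROTOCOLS

The protocols of [1] are
$$\xi^i_k=\sum_jw^{ij}x^j_k,\qquad x^i_{k+1}=\xi^i_k-b_kh^i_k,\tag{3}$$
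with $h^i_k=0$ for $k<m$. For $k\ge m$, the circulated bits give every agent the flag $\eta_k$. It equals 1 if $g^j(\xi^j_{k-m})\le0$ for all $j$, and 0 otherwise. Then
$$h^i_k\in\begin{cases}\partial f^i(\hat\xi^i_k)&\text{if }\eta_k=1,\\ \partial g^i(\hat\xi^i_k)&\text{if }\eta_k=0\text{ and }g^i(\hat\xi^i_k)>0,\\ \{0\}&\text{otherwise.}\end{cases}\tag{4}$$
The protocol with *delayed subgradients* [1, Sec. III] uses $\hat\xi^i_k=\xi^i_{k-m}$. The one with *newest subgradients* [1, Sec. IV] uses $\hat\xi^i_k=\xi^i_k$. This section and the next cover both, and in their proofs we normalize $f_*=0$.

Call $k$ an *objective time* if $\eta_k=1$, and then put $p_k=1$. At other times let $p_k$ be the fraction of agents with $g^i(\hat\xi^i_k)>0$. With delayed subgradients, $p_k\ge1/N$ always. With newest subgradients, $p_{k-m}=0$ implies $p_k=1$. In both cases $p_{k-m}b_{k-m}+p_kb_k\ge b_k/N$ for $k\ge2m$. Hence, for $q\ge m$,
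$$E(q,T):=\sum_{k=q}^{T-1}p_kb_k\ge\frac1{2N}\sum_{k=q+m}^{T-1}b_k.\tag{5}$$

### *One step of the average*

Let $\bar x_k,\bar h_k$ be the averages over the agents, so that $\bar x_{k+1}=\bar x_k-b_k\bar h_k$. Put $e_0=\max_i\|x^i_0-\bar x_0\|$ and
$$e_k=2^{-k/\tau}e_0+c\sum_{l<k}2^{-(k-l)/\tau}b_l,\qquad\delta_k=16c(e_k+cb_k).\tag{6}$$
Unrolling (3) and using (2) gives
$$\|x^i_k-\bar x_k\|\le\rho_ke_0+c\sum_{l<k}\rho_{k-1-l}b_l\le4e_k .$$
The same bound holds for $\xi^i_k$. Since $m\le\tau$, we also have
$$\|\xi^i_{k-m}-\bar x_k\|\le4e_{k-m}+c\sum_{l=k-m}^{k-1}b_l\le8e_k.$$
In particular,
$$c\|x^i_k-\bar x_k\|\le\delta_k,\qquad c\|\bar x_{k+1}-\bar x_k\|\le\delta_k.\tag{7}$$
Let $k\ge m$ and $z\in\mathbf R^n$. We expand $\|\bar x_{k+1}-z\|^2$, using $\|\bar h_k\|^2\le p_kc^2$.

1) If $\eta_k=1$, then $g^i(\bar x_k)\le8ce_k$ and $\langle h^i_k,\bar x_k-z\rangle\ge f^i(\bar x_k)-f^i(z)-16ce_k$ for all $i$. Hence
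$$g(\bar x_k)\le\delta_k,\qquad\|\bar x_{k+1}-z\|^2\le\|\bar x_k-z\|^2-2b_k\{f(\bar x_k)-f(z)-\delta_k\}.\tag{8}$$

2) If $\eta_k=0$, each agent with $g^i(\hat\xi^i_k)>0$ satisfies $\langle h^i_k,\bar x_k-z\rangle\ge-g(z)-8ce_k$. Hence
$$\|\bar x_{k+1}-z\|^2\le\|\bar x_k-z\|^2-2p_kb_k\{-g(z)-\delta_k\}.\tag{9}$$

Together with (1), these give for every $x_*\in X_*$
$$\|\bar x_{k+1}-x_*\|^2\le\|\bar x_k-x_*\|^2+2(1+\Lambda)b_k\delta_k.\tag{10}$$

Now fix a window $m\le q<T$ and positive numbers $\delta,D$ with
$$\delta_k\le\delta\le\mu/48,\qquad\|\bar x_k-x_s\|\le D\qquad(q\le k\le T).\tag{11}$$
Write $E=E(q,T)$ and $K=cD/\mu$. The next three steps use the protocol only through (7)–(9).

### *Existence of a good objective time*

Let $u\in\mathbf R^n$ and $\varphi\ge0$ satisfy
$$g(u)\le\delta,\quad f(u)\le\varphi,\quad E\ge\frac{D^2}\mu,\quad\gamma:=5\delta+\frac{\|\bar x_q-u\|^2}E\le\mu.\tag{12}$$
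We claim that some objective time $k\in[q,T)$ has
$$f(\bar x_k)\le\varphi+(1+\Lambda)\gamma.\tag{13}$$
Take $z=(1-\gamma/\mu)u+(\gamma/\mu)x_s$. By convexity,
$$g(z)\le\delta-\gamma,\qquad f(z)\le\varphi+\Lambda\gamma,\qquad\|\bar x_q-z\|^2\le\|\bar x_q-u\|^2+\gamma E=(2\gamma-5\delta)E.$$
If the claim failed, each step would decrease $\|\bar x_k-z\|^2$ by at least $2p_kb_k(\gamma-2\delta)$, by (8) and (9). The total decrease would be at least $(2\gamma-4\delta)E$, which exceeds the initial value.

### *The constraints at time $T$*

Suppose that $[q,T)$ contains an objective time, and let $t$ be the last one. Put $\theta=3\delta/\mu\le1/16$. Since $g(\bar x_{t+1})\le2\delta$, the point $z=(1-\theta)\bar x_{t+1}+\theta x_s$ has $g(z)\le-\delta$. By (9), $\|\bar x_T-z\|\le\|\bar x_{t+1}-z\|\le\theta D$. Therefore
$$c\|\bar x_T-\bar x_t\|\le(1+6K)\delta,\qquad g(\bar x_T)\le(2+6K)\delta.\tag{14}$$
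This step does not use Assumption 2.

### *The objective at time $T$*

Suppose that some objective time in $[q,T)$ has $f(\bar x_k)\le\varphi$, where $\varphi\ge0$. Define
$$L=\min\{2n+2,\lceil\log_2(T-q)\rceil\},\qquad\varphi_j=\varphi+24(1+\Lambda)\delta j\quad(0\le j\le L).$$
Let $t_j$ be the last objective time in $[q,T)$ with $f(\bar x_{t_j})\le\varphi_j$. Put $u_j=\bar x_{t_j+1}$ and $v_j=u_j-\bar x_T$. Then $f(u_j)\le\varphi_j+\delta$ and $g(u_j)\le2\delta$.

For $i<j$, consider
$$z=\tfrac78u_j+(\tfrac18-\theta)u_i+\theta x_s .$$
It satisfies $g(z)\le-\delta$ and
$$f(z)\le\tfrac78\varphi_j+\tfrac18\varphi_i+\delta+3\Lambda\delta\le\varphi_j-2\delta.$$
All objective times in $(t_j,T)$ have $f(\bar x_k)>\varphi_j$. By (8) and (9), no step in $(t_j,T)$ increases the distance to $z$. Thus $\|\bar x_T-z\|\le\|u_j-z\|$, that is, $2\langle v_j,z-\bar x_T\rangle\le\|v_j\|^2$.

Put $a=\theta(x_s-\bar x_T)/(\frac18-\theta)$. Then $c\|a\|\le48K\delta$ and $z-\bar x_T=\frac78v_j+(\frac18-\theta)(v_i+a)$. Substitution gives
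$$\langle v_j,v_i+a\rangle\le-3\|v_j\|^2\qquad(i<j).\tag{15}$$

Assume that $\|v_j\|>\max\{\|a\|,\delta/c\}$ for all $j=0,\dots,L$. This has two consequences.

1) By (15), $3\|v_j\|\le\|v_{j-1}\|+\|a\|$, so $\|v_j\|\le\|v_{j-1}\|/2$. By (7), $\|v_0\|\le(T-q)\delta/c$. Hence $L<\log_2(T-q)$.

2) By (15), the vectors $v_j$ with $\langle v_j,a\rangle\ge0$ have pairwise negative inner products. For two of the remaining indices $i<j$,
$$\langle v_i+a,v_j+a\rangle\le-3\|v_j\|^2+\langle v_i,a\rangle+\|a\|^2<0.$$
At most $n+1$ vectors in $\mathbf R^n$ can have pairwise negative inner products. Hence $L+1\le2n+2$.

Together these contradict the definition of $L$. So some $j$ has $c\|v_j\|\le(1+48K)\delta$, and
$$f(\bar x_T)\le\varphi+24(1+\Lambda)L\delta+(2+48K)\delta.\tag{16}$$

Apply (13) with $\varphi=0$ and with $u$ the point of $X_*$ nearest to $\bar x_q$. Then (14), (16), (7) and (1) give the following.

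*Theorem 1:* Suppose that Assumptions 1–5 and (11) hold. Let $r=\operatorname{dist}(\bar x_q,X_*)$ and assume $E\ge\max\{D^2,2r^2\}/\mu$. Then, for both protocols and every agent $i$,
$$g(x^i_T)\le(3+6K)\delta,$$
$$-\Lambda(3+6K)\delta\le f(x^i_T)-f_*\le(1+\Lambda)\Big\{\frac{r^2}E+(24L+5)\delta\Big\}+(3+48K)\delta .$$

The quantities $E,\delta,D,r$ can be bounded in advance by (5), (6) and (10). The first inequality covers the constraints of all agents at the state of agent $i$.

### *Choice of step sizes*

First let $b_k$ be square summable and not summable, as in [1]. By Young's convolution inequality, $\delta_k$ is square summable, so $\sum b_k\delta_k<\infty$. By (10), $\|\bar x_k-x_*\|$ converges for every $x_*\in X_*$, and $D,r$ stay bounded.

In Theorem 1 take $\delta=\sup_{k\ge q}\delta_k$, and let $T\to\infty$ and then $q\to\infty$. Since $L\le2n+2$, every cluster point of $\bar x_k$ is optimal. The distance to such a point converges, so it converges to zero. Also, (13) gives infinitely many objective times.

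For a uniform rate, let $\mathcal C(n,\kappa)$ be the class of problems and initial values such that

- Assumptions 1–3 hold in $\mathbf R^n$ with $c=1$ and $\mu=1/\kappa$;
- the feasible set and all $x^i_0$ lie in the unit ball about $x_s$.

In this class $\kappa\ge\max\{1,\Lambda\}$. A general $c$ and radius $R$ reduce to it by scaling, with $\kappa=cR/\mu$. Errors are then multiplied by $cR$ and steps by $R/c$. Splitting the sum in (6) gives
$$\delta_k\le32\tau b_l+32(1+\tau b_0)2^{-(k-l)/\tau}\qquad(l\le k).\tag{17}$$

Let $b_k\to0$ and $\sum b_k=\infty$. Choose $k_1\ge m$ such that $\delta_k\le\mu/2$ for $k\ge k_1$. At an objective time $k\ge k_1$, the midpoint of $\bar x_k$ and $x_s$ is feasible, so $\|\bar x_k-x_s\|\le2$ and $\|\bar x_{k+1}-x_s\|\le3$. Every other step decreases $\|\bar x_k-x_s\|^2$ by at least $\mu p_kb_k$. Since $\|\bar x_{k_1}-x_s\|\le1+k_1b_0$, inequality (5) bounds the wait for an objective time. Hence
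$$\|\bar x_k-x_s\|\le3\qquad(k\ge k_0),\tag{18}$$
where $k_0$ depends only on $N,\tau,\kappa$ and the steps.

Now choose
$$\ell_k=\min\{n,\ln(k+3)\},\qquad b_k=\sqrt{\frac N{\tau\ell_k(k+1)}}.\tag{19}$$
Since $1\le\ell_k\le\ln(k+3)$, the thresholds above can be taken independent of $n$. For $q=\lceil T/2\rceil$ and large $T$, we may take $D=3$, and $r\le4$. Inequality (5) gives $E\ge Tb_T/(5N)\to\infty$. Inequality (17) with $l=\lfloor T/4\rfloor$ allows $\delta=C\tau b_T\to0$. Finally $L\le C\ell_T$. Applying Theorem 1, we have proved the following.

*Theorem 2:* Under Assumptions 1–5, both protocols have these properties.

(i) If $b_k$ is square summable and not summable, all $x^i_k$ and $\xi^i_k$ converge to one common point of $X_*$. Moreover, $\max_ig^i(\xi^i_k)\le0$ for infinitely many $k$.

(ii) With the steps (19), there is $T_0=T_0(N,\tau,\kappa)$ such that on $\mathcal C(n,\kappa)$, for all $T\ge T_0$ and all $i$,
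$$f(x^i_T)-f_*\le C\kappa\sqrt{\frac{N\tau\ell_T}T},\qquad g(x^i_T)\le C\kappa\sqrt{\frac{N\tau}{\ell_TT}}.$$

*Remark 1:* Part (i) contains Theorems 1 and 2 of [1]. The steps in (ii) use neither $T$ nor $\kappa$. The proof also works with $\ell_k=\ln(k+3)$, which gives steps and bounds that do not involve $n$.

## IV. A PROTOCOL THAT ENDS AT FEASIBLE POINTS

When the horizon $T$ is known, both the factor $\ell_T$ and the constraint violation can be removed. The feasible set may now be unbounded. Let all agents start at one point within distance $R$ of some $x_*\in X_*$. Run (3)–(4) with $g^i+\omega$ in place of $g^i$, also in the flags, where
$$\omega=cRT^{-2/3},\qquad b_k=\beta\Big(1-\frac kT\Big)\ \ (k\le T),\qquad\beta=\frac Rc\sqrt{\frac N{\tau T\log_2(2N)}}.\tag{20}$$

Scale so that $c=R=1$. In this section, $O(\cdot)$ and "large $T$" may depend on $N,\tau,\mu$ and $\|x_s-x_*\|$, and on nothing else. From (6),
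$$\delta_k\le32\tau\beta(T-k+2\tau)/T.\tag{21}$$
Let $\delta'_k$ be the right side plus $\omega$. Relations (7)–(9) hold for $g+\omega$ with $\delta_k$, so they hold for the original $g$ with $\delta'_k$. Since $\sum_kb_k\delta'_k=O(1)$, inequality (10) provides $D\ge1$ with $D=O(1)$ that is valid for all $k\le T$.

We use windows that halve $E$. Put $q_0=m$ and $E_j=E(q_j,T)$. For large $T$, (5) gives $\beta T/(5N)\le E_0\le\beta T$. As long as $E_j>4D^2/\mu$, let $q_{j+1}$ be the first index with $E(q_{j+1},T)\le E_j/2$. Then $E_{j+1}\ge E_j/2-\beta\ge E_j/4$. The process stops at an index $J=O(\log T)$ with
$$D^2/\mu\le E_J\le4D^2/\mu.$$

By (5), $T-q_j\le m+2\sqrt{NTE_j/\beta}$. Put $d_j=\delta'_{q_j}$. Using $E_j\le2^{-j}\beta T$, we obtain
$$\begin{aligned}\sum_{j=0}^Jd_j&\le32\tau\beta\sum_{j\ge0}\min\{1,2\sqrt{N2^{-j}}\}+O(T^{-2/3}\log T)\\&\le C\tau\beta\log_2(2N)\end{aligned}\tag{22}$$
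for large $T$. Also $T-q_J=O(T^{3/4})$, so
$$\delta_k=O(T^{-3/4})\quad(q_J\le k\le T),\qquad d_J=O(T^{-2/3}).\tag{23}$$

Let $\Phi_j$ be the positive part of the least value of $f(\bar x_k)$ over objective times in $[q_j,T)$. The following induction also shows that such times exist. Applying (13) with $u=x_*$ gives
$$\Phi_0\le(1+\Lambda)(5d_0+1/E_0).$$
For $j<J$, let the objective time $t$ attain the least value in $[q_j,T)$, and put $u=\bar x_t$.

1) If $t\ge q_{j+1}$, then $\Phi_{j+1}=\Phi_j$.

2) If $t<q_{j+1}$, note that $g(u)\le d_j$ and that no later objective time has a smaller value of $f$. By (8) and (9), each step from $t$ on increases $\|\bar x_k-u\|^2$ by at most $4p_kb_kd_j$. Hence
$$\|\bar x_{q_{j+1}}-u\|^2\le4d_jE_j\le16d_jE_{j+1}.$$
For large $T$, (11) and (12) therefore hold on $[q_{j+1},T)$ with $\delta=d_j$, $\varphi=\Phi_j$ and $\gamma\le21d_j$. By (13), $\Phi_{j+1}\le\Phi_j+21(1+\Lambda)d_j$.

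Sum these inequalities using (22), and apply (16) on $[q_J,T)$ with $\delta=d_J$. With (7) and (23), this yields
$$f(x^i_T)\le(1+\Lambda)\Big\{\frac{5N}{\beta T}+C\tau\beta\log_2(2N)\Big\}+O(T^{-2/3}\log T).$$

Finally, $[q_J,T)$ contains an objective time, and $g+\omega$ has Slater margin at least $\mu/2$ for large $T$. Apply (14) to $g+\omega$ with the original tolerances $\delta_k$. By (23), $g(x^i_T)+T^{-2/3}\le O(T^{-3/4})$, so $g(x^i_T)<0$ for large $T$. This proves the next result.

*Theorem 3:* Suppose that Assumptions 1–4 hold and that all agents start at one point within distance $R$ of $x_*\in X_*$. Run either protocol with (20). There is $T_0$, depending only on $N,\tau,c,R,\mu$ and $\|x_s-x_*\|$, such that for $T\ge T_0$ and all $i,j$,
$$g^j(x^i_T)<0,\qquad0\le f(x^i_T)-f_*\le C(1+\Lambda)cR\sqrt{\frac{N\tau\log_2(2N)}T}.$$

## V. WORST-CASE EXAMPLES

We now test Theorem 2(ii) for the protocol with delayed subgradients. Fix any network satisfying Assumption 4, and let $n\ge7$ and $\kappa\ge128$. Let the steps satisfy Assumption 5, with $b_k\to0$ and $S_T:=\sum_{k<T}b_k\to\infty$. Write $x=(\zeta,y)\in\mathbf R\times\mathbf R^{n-1}$ and start all agents at 0. The thresholds on $T$ below do not depend on $n$.

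### *An example against small steps*

Put $\sigma=N/(8S_T)$ and $x_s=(1/4,0)$. Let $f^i=\zeta$ for all $i$, let $g^i\equiv-1$ for $i\ge2$, and let
$$g^1=\max\{\sigma y_1-4\zeta/\kappa,\ \zeta-1/2,\ \|y\|-1/2\}.$$
For large $T$ this problem is in $\mathcal C(n,\kappa)$, and $f_*=-\kappa\sigma/8$.

Until the third piece of $g^1$ is used, only agent 1 has subgradients with a $y$-component, and that component is $(\sigma,0,\dots,0)$. Up to time $T$, the average of $y_1$ then stays in $[-1/8,0]$. By (2), the disagreement in $y$ is at most $8\tau\sigma b_0$, which is below $1/4$ for large $T$. By induction, the third piece stays negative and is never used.

Consider windows with $q\to\infty$, $\delta\to0$ and $E\to\infty$. By (18) and (13), they eventually contain an objective time. At the last one, $g(\bar x_t)\le\delta$ gives $\bar\zeta_t\ge-\kappa\sigma/32-\kappa\delta/4$. Then (14) with $K=3\kappa$ gives
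$$f(\bar x_T)-f_*\ge\kappa\Big(\frac N{100S_T}-20\delta\Big).\tag{24}$$

### *An example against large steps*

Let $T$ be large and satisfy
$$b_{\lceil T/2\rceil}\le2b_T,\qquad b_T^{-1/2}\le T/2.\tag{25}$$
Put $M=m+1$ and
$$P=\min\{\lfloor(n-1)/3\rfloor,\lfloor\tfrac1{12}\ln(1/b_T)\rfloor\}\ge2.$$
The agents will wait at 0 and then run through $P$ stages ending at time $T$. Stage $j$ consists of $100^{P-j}P\lceil\kappa^2\rceil$ blocks of $M$ steps. For large $T$, the total number of these steps is at most $M\lceil\kappa^2\rceil200^P\le b_T^{-1/2}$.

Give step $k$ the *duration* $b_k/(Mb_T)$. By (25), the block durations are nonincreasing and lie in $[1,2]$. Hence the stage durations satisfy $U_j\ge50U_{j+1}$.

We first construct a convex function $\tilde G$ and a path that moves with constant velocity $-H$ during each block. We require $H$ to be a subgradient of $\tilde G$ on the whole segment traversed in the preceding block, or at 0 for the first block. If step $k$ belongs to a block, the state at time $k-m$ lies on that preceding segment. The path is thus a run of the $m$-delayed subgradient method, with the durations as steps.

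The coordinates are $(v,s_1,\dots,s_P)\in\mathbf R^P\times(\mathbf R^2)^P$. In stage $j$, only $v$ and $s_j$ move.

1) *Motion of $s_j$.* Let $A_1\ge A_2\ge\cdots$ be the block durations in stage $j$. Put $\sigma_j=\sqrt{A_2/2}\le1$, $\gamma_j=\sigma_j/A_2$, and
$$\psi_j(s)=\max\{\gamma_j\|s\|_\infty,\ \|s\|_\infty-\sigma_j/2+1/4\}.$$
Both pieces equal $1/4$ on the square $\|s\|_\infty=\sigma_j/2$. Along a side, the outer unit normal times any number in $[\gamma_j,1]$ is a subgradient. Choose the $s_j$-component of $H$ as follows.

- Block 1 uses $-\frac{\sigma_j}{2A_1}(1,1)\in\partial\psi_j(0)$. It moves $s_j$ along the diagonal to the corner $(\sigma_j/2,\sigma_j/2)$.
- Block 2 uses $(\gamma_j,0)$, a subgradient on that diagonal. It moves $s_j$ along the top side.
- Block $\nu\ge3$ uses $\sigma_j/A_\nu\in[\gamma_j,1]$ times the outer normal of the side just traversed. It moves $s_j$ along the next side.

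After duration $u$ in stage $j$, we have $\psi_j(s_j)=\frac14\min\{u/A_1,1\}$. This value is 0 before the stage and $1/4$ after it.

2) *Motion of $v$.* Choose $a_1,\dots,a_P\in\mathbf R^P$ with
$$\|a_j\|^2=\frac1{8U_j},\qquad\langle a_i,a_j\rangle=-\frac1{4U_i}\quad(i<j).$$
After normalization to unit diagonal, this matrix has off-diagonal entries of size at most $2\cdot7^{-|i-j|}$. It is strictly diagonally dominant and hence positive definite, so the vectors exist. In stage $j$, the $v$-component of $H$ is $a_j$.

3) *The function.* Let $A'_j$ be the duration of the last block of stage $j$. Set
$$\lambda_1=0,\qquad\lambda_{j+1}=\lambda_j+\frac18+\frac{3A'_j}{8U_j},$$
so that the increments lie in $[1/8,1/4]$. Define
$$G_j=\alpha_j+\langle a_j,v\rangle+\psi_j(s_j),\qquad\tilde G=\max\{0,G_1,\dots,G_P\},$$
where the constant $\alpha_j$ makes $G_j=\lambda_j$ at the start of stage $j$. After duration $u$ in stage $j$,
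$$\begin{aligned}G_j&=\lambda_j-\frac u{8U_j}+\frac14\min\Big\{\frac u{A_1},1\Big\}\ge\lambda_j+\frac u{8U_j},\\ G_l&=\lambda_l-\frac{l-j}4+\frac u{4U_j}\le G_{j+1}\qquad(l>j).\end{aligned}$$

For $l<j$, we have $G_l\le\lambda_j$ at the start of stage $j$, by induction. Indeed, $G_l$ then grows at rate $1/(4U_l)\le1/(8U_j)$. It stays at most $G_j$, which ends the stage at $\lambda_j+1/8\le\lambda_{j+1}$.

For $j<P$, the difference $G_j-G_{j+1}$ is concave in $u$ and nonnegative at $u=0$. It vanishes at $u=U_j-A'_j$ and decreases afterwards. So $\tilde G=G_j$ until the last block of stage $j$, and $\tilde G=G_{j+1}$ on that block, where $s_{j+1}=0$.

Consequently every $H$ is a subgradient on the preceding segment, as required. Moreover $\tilde G(0)=0$, the function $\tilde G$ is $\sqrt2$-Lipschitz, and $\tilde G=G_P\ge(P-1)/8$ throughout the last stage.

Now put $G(y)=\frac{Mb_T}4\tilde G\big(\frac{2y}{Mb_T}\big)$, ignoring unused coordinates. This function is $(1/\sqrt2)$-Lipschitz. The rescaled path is a delayed subgradient run for $G$ with the steps $b_k$. In the last stage,
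$$G\ge\Gamma:=Mb_T(P-1)/32.$$

With $x_s=(1/2,0)$, give every agent the functions
$$f^i=G(y)+\tfrac12\max\{\zeta,0\},\qquad g^i=\max\{G(y)-2\zeta/\kappa,\ \|x-x_s\|-1\}.$$
This problem is in $\mathcal C(n,\kappa)$, and $f_*=0$. Let all agents choose the same subgradients, so that their states coincide. They can wait at 0, because 0 is feasible and $0\in\partial f^i(0)$. Afterwards they travel at most $2b_T^{1/2}\le1/2$, so the second piece of $g^i$ is never positive. Both kinds of steps therefore move $y$ by a delayed subgradient of $G$, and $y$ can follow the constructed path whatever the flags are.

It remains to follow $\zeta$. A constraint step raises it by at least $2b_T/\kappa$. An objective step at time $k$ lowers it by at most $b_T$, and occurs only if $\zeta_{k-m}\ge\kappa G(y_{k-m})/2$. Looking at the most recent objective time shows that $\zeta\ge-Mb_T$ throughout.

Let $Q=MP\lceil\kappa^2\rceil$ be the number of steps in the last stage. If $[T-Q+m,T)$ contains an objective time, the last one gives
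$$\zeta_T\ge\kappa\Gamma/2-Mb_T.$$
Otherwise $\zeta$ rises on this interval by at least $2(Q-m)b_T/\kappa\ge\kappa\Gamma/2$, and the same bound holds. Since $f\ge\zeta/2$, $\kappa\ge128$ and $P\ge2$,
$$f(\bar x_T)-f_*\ge\frac{\kappa Mb_TP}{512}\ge\frac1C\,\kappa(m+1)\,b_T\min\{n,\ln(1/b_T)\}.\tag{26}$$

### *Combining the examples*

1) Suppose that $(k+1)^{3/4}b_k$ is unbounded. Take large times $T$ at which it exceeds all its earlier values. Then $b_k\le\big(\frac{T+1}{k+1}\big)^{3/4}b_T$ for $k\le T$. This gives (25) and $S_T\le5Tb_T$. For $q=\lceil T/2\rceil$ it also gives $E\to\infty$, and (17) allows $\delta=100\tau b_T$. Put
$$b^*=\frac1{2000}\sqrt{\frac N{\tau\ell_TT}}.$$
If $b_T\le b^*$, the right side of (24) is at least $3\kappa\sqrt{N\tau\ell_T/T}$.

If $b_T>b^*$, use (26). The function $b\min\{n,\ln(1/b)\}$ increases on $(0,1/e)$, and $\ln(1/b^*)\ge\frac13\ln(T+3)$ for large $T$. So the error is at least $\kappa(m+1)b^*\ell_T/C$.

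2) Suppose that $b_k=O(k^{-3/4})$. Let $q$ be the first index with $S_q\ge S_T/2$. Then $q\to\infty$, $E\to\infty$ and $S_T=O(q^{1/4})$. By (17) we may take $\delta=O(q^{-3/4})=O(S_T^{-3})$. For large $T$, the right side of (24) is at least $\kappa N/(200S_T)$. This is of order at least $T^{-1/4}$, so it eventually exceeds $\kappa\sqrt{N\tau\ln(T+3)/T}$.

Since $\max_if(x^i_T)\ge f(\bar x_T)$ and $m+1\le\tau$, we arrive at the following.

*Theorem 4:* Consider the protocol with delayed subgradients on any network satisfying Assumption 4. Let $\kappa\ge128$, and let $b_k$ be nonincreasing, vanishing and not summable. There are infinitely many $T$ such that, for every $n\ge7$, some problem in $\mathcal C(n,\kappa)$ and some choice of subgradients allowed by (4) give
$$\max_if(x^i_T)-f_*\ge\frac1C\cdot\frac{m+1}\tau\cdot\kappa\sqrt{\frac{N\tau\ell_T}T}.$$

*Remark 2:* Theorems 2(ii) and 4 match whenever $t_W=O(m+1)$. This includes complete graphs with $W=\Pi$. It also includes bounded-degree expanders with $\|W-\Pi\|_2$ bounded away from 1, for which $t_W=O(\log N)$ and $m=\Omega(\log N)$. On such networks, and in the range of Theorem 4, the best guarantee valid at all large times has the order
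$$\kappa\sqrt{\frac{N(m+1)\min\{n,\log T\}}T}.$$
The case $N=1$, $m=0$ is Polyak's switching method with prescribed steps.

## VI. CONCLUSION

Under the assumptions of [1], its subsequence guarantee has been strengthened to convergence of the whole sequence, with an explicit error bound at every sufficiently late time. For bounded feasible sets and rapidly mixing networks, the resulting rate is the best that monotone steps can give the protocol with delayed subgradients, when $n\ge7$ and $\kappa\ge128$. With a known large horizon and a common initial point, a small tightening makes every final state feasible for all agents, with dimension-free error $O(1/\sqrt T)$.

On slowly mixing networks, a gap of order $\tau/(m+1)$ remains between the bounds. No lower bound is proved for newest subgradients with $m\ge1$, or for nonmonotone steps. Theorem 4 is also specific to this protocol: without constraints, other algorithms are known to have a better dependence on the network [16].
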